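# Learning Causal Structures from Small Variable Sets with Quadratically Many Regression-Based Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies two questions about learning a linear non-Gaussian causal graph with $n$ variables and in-degree at most $d$. The first is whether the graph can be recovered by tests that are both few and small. The second is how the number of tests depends on the number $k$ of variables that one test may involve.

For the first question, we give a recursive method that subtracts the parents it has found instead of conditioning on them. It recovers every edge and every direction, without faithfulness, using at most $(d+2)n^2$ regression-based tests on at most $d^2+d+1$ variables each. Earlier guarantees for tests of bounded size have $d$ in the exponent of $n$.

For the second question, we show that for fixed $d$ and $k\ge d+2$ the optimal exponent of $n$ is $\max\{d-k/d,0\}$, up to an additive error of at most 4. The lower bound holds for all independence tests between linear forms whose coefficients are rational functions of the covariances. Thus both the quadratic growth in $n$ and the leading term $d^2$ of the test size are optimal.

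## Introduction

Constraint-based causal discovery has two costs. It may need many conditional independence (CI) tests, and a single test may involve too many variables to be reliable. Recursive methods try to lower both costs by working on small subsets of the variables.

Zhang et al. (2019) proposed such a method, CAPA, for linear non-Gaussian models. It splits the variables using a table of low-order CIs, and solves the subproblems by the regression-based CI test (ReCIT). Their main theorem states that, under faithfulness, reliable tests lead to the true graph. The number of tests is bounded by

$$O(mk_{max}^2 2^{k_{max}-2}+n^{\sigma+2}),$$

where $m$ is the number of subproblems, $k_{max}$ is their largest size, and $\sigma$ is the order of the table.

Sparsity does not make this bound small. Suppose that $d$ roots are the parents of all the other variables. No set of fewer than $d$ variables separates a non-root from any other variable. So either $\sigma\ge d$, or no split is found and $k_{max}=n$. The orientation rule can also leave edges undirected, as it does in their six-variable example.

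We present a method called **CAPE** (**CA**usal **PE**eling). The *scope* of a test is the set of all variables used to compute it, including those used to fit its coefficients. The scope size $k$ plays the role of $k_{max}$. We make two contributions.

1. For every $k\ge d+2$, CAPE returns the exact directed graph without faithfulness. For $k\ge d^2+d+1$ it needs at most $(d+2)n^2$ tests, whatever the out-degrees are (Theorems 3 and 4).
2. For fixed $d$ and $k$, the optimal number of tests is $\Theta(n^2)$ when $k\ge d^2+d+1$. It lies between $\Omega(n^{d-k/d-4})$ and $O(n^{d-k/d+4})$ when $d+2\le k\le d^2$. Recovery is impossible when $k\le d$ (Theorems 5 and 6, Corollary 1).

## Related Work

Decomposition methods include those of Xie and Geng (2008), Cai, Zhang, and Hao (2017) and, with latent variables, Li et al. (2026). Cai and Hara (2024) group the variables of a linear non-Gaussian model by their ancestor sets. None of these methods bounds the size of its subproblems in terms of $d$.

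Few tests suffice if large scopes are allowed. DirectLiNGAM (Shimizu et al. 2011) evaluates $O(n^3)$ residual dependences. RESIT (Peters et al. 2014) uses $O(n^2)$ tests between a residual and a set. MARVEL (Mokhtarian et al. 2021) finds the equivalence class with $O(n^2+nd^22^d)$ CI tests. Franquesa Monés, Zhang, and Uhler (2026) need $n^{O(s)}$ CI tests, where $s$ is the size of the largest undirected clique of the essential graph. All of these may use scopes that grow with $n$.

Small scopes suffice if many tests are allowed. The closest works are Wang and Drton (2020) and Oh, Han, and Park (2025; 2026). They regress on small adjustment sets, and may search through order $n^d$ of them. Yanashima, Kanamori, and Suzuki (2026) study the *active boundary*, the predecessors needed to reproduce a DirectLiNGAM residual. They show that it can grow linearly with $n$ even when $d=3$. Methods that estimate a precision matrix, such as Zhao, He, and Wang (2022), use numerical estimates on all variables together and fall outside the testing model studied here.

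CAPE uses several known ideas:

- Its direction test is that of DirectLiNGAM, in the sparse form of Oh, Han, and Park (2026). The proof of Theorem 2 follows the last-parent argument of Wang and Drton (2020, Corollary 2).
- Using recovered noise terms as instruments goes back to Hausman and Taylor (1983). Subtracting known direct effects gives the auxiliary variables of Chen, Pearl, and Bareinboim (2016). Wang and Drton (2023) apply related corrections to discovery under confounding.
- Test outcomes are kept between rounds, as in MARVEL.

What is new is the use of these tools to remove the search over adjustment sets at bounded scope, together with the lower bounds.

## The CAPE Method

### The Framework

Let $G$ be a DAG on a set $V$ of $n$ variables, with in-degree at most a known number $d\ge1$. The data follow

$$v=\sum_{p\in Pa(v)}b_{vp}\,p+\varepsilon_v,\qquad b_{vp}\ne0 .$$

The noise terms are independent and centered, with positive finite variances. At most one of them is Gaussian. Solving the equations gives $v=\sum_j a_{vj}\varepsilon_j$. Here $a_{vj}$ is the sum of the products of weights over all directed paths from $j$ to $v$, and $a_{vv}=1$.

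The *support* of a linear form in the variables is the set of $j$ for which $\varepsilon_j$ has a nonzero coefficient. We write $r(x|Z)$ for the population least-squares residual of $x$ on $Z$.

**Lemma 1** *Two linear forms are independent if and only if their supports are disjoint.*

*Proof:* Disjoint supports clearly give independence. Conversely, the Darmois–Skitovich theorem (Darmois 1953; Skitovich 1953) says that if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both is Gaussian. So the supports share at most one element. Sharing exactly one would make the covariance nonzero. ∎

**Definition 1** *Let $\Sigma_K$ be the covariance matrix of $K\subseteq V$. A **linear test with scope** $K$ is given by real polynomials $\pi_v,\pi'_v$ ($v\in K$) in the entries of $\Sigma_K$. It accepts if and only if*

$$\sum_{v\in K}\pi_v(\Sigma_K)\,v\ \perp\ \sum_{v\in K}\pi'_v(\Sigma_K)\,v .$$

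*A **$k$-local method** adaptively chooses finitely many linear tests with scopes of size at most $k$, sees only their answers, and outputs a DAG.*

Rational coefficients are covered by clearing denominators. In particular, both tests of CAPA, $r(x|Z)\perp r(y|Z)$ and $r(x|Z)\perp z$, are linear tests. So is any polynomial constraint $\pi(\Sigma_K)=0$, such as a vanishing partial correlation or tetrad, because it is equivalent to $\pi(\Sigma_K)v\perp v$. Like Zhang et al. (2019), we assume that the tests are answered correctly.

Fix $k\ge d+2$ and put

$$f=\min\Big\{d,\Big\lfloor\frac{k-1}{d+1}\Big\rfloor\Big\},\qquad e=d-f .$$

CAPE keeps a list $S$ of solved variables and adds one variable in each round. Each unsolved $x$ has a set $C_x\subseteq S$ of possible parents. It also has a set $W_x$ of variables against which it has not yet passed a direction test.

**Algorithm 1** CAPE

```
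 1: S ← empty list; for each x, C_x ← ∅ and W_x ← V \ {x}.
 2: while S ≠ V do                                   (one round)
 3:    for x ∈ V \ S do
 4:       Z ← output of Alg. 2 on x;  w ← r(x|Z).
 5:       for y ∈ W_x \ S do
 6:          if r(y|w) ⊥ w then delete y from W_x
 7:          else go on to the next x in Line 3.
 8:       Record Z as the parent set of x; append x to S.
 9:       Add Z ∪ {x} to C_y for every y ∉ S; end the round.
10: Return the graph of the recorded parent sets.
```

### Finding Parents by Peeling

Suppose that $S$ is an initial segment of a causal order. For $x\notin S$ write

$$x=r(x|S)+\sum_{s\in S}c_s\,s,\qquad \partial(x)=\{s\in S:c_s\ne0\}.$$

The set $\partial(x)$ corresponds to the active boundary mentioned above. The variables of $S$ span the same space as their noise terms, so the support of $r(x|S)$ avoids $S$.

Call $x$ *ready* if $Pa(x)\subseteq S$. In that case $r(x|S)=\varepsilon_x$ and $\partial(x)=Pa(x)$.

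Call the state of CAPE *valid* if $S$ is an initial segment of a causal order, the recorded parent sets are correct, and $\partial(x)\subseteq C_x$ for all $x\notin S$. In a valid state, $\varepsilon_s=r(s|Pa(s))$ can be computed from at most $d+1$ variables for each $s\in S$. The parent search has three steps.

**Step 1.** Starting from $w=x$, go through $C_x$ from the latest variable to the earliest, testing $w$ against each noise term.

**Step 2.** When the test against $\varepsilon_s$ rejects, use $\varepsilon_s$ as an instrument to find the coefficient of $s$, and subtract this term from $w$. Stop after $f$ subtractions.

**Step 3.** Search exhaustively for at most $e$ further parents. This step is empty when $k\ge d^2+d+1$.

**Algorithm 2** Finding Parents

```
 1: w ← x;  Z ← ∅;  Y* ← ∅.
 2: for s ∈ C_x in reverse order of S, while |Z| < f, do
 3:    if w ⊥ ε_s then delete s from C_x
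 4:    else add s to Z;  w ← w − [Cov(w, ε_s)/Var(ε_s)]·s.
 5: for nonempty Y ⊆ S \ Z with |Y| ≤ e, by nondecreasing size, do
 6:    if r(x | Z ∪ Y*) ⊥ y fails for some y ∈ Y then Y* ← Y.
 7: Return Z ∪ Y*.
```

**Theorem 1** *In a valid state, Alg. 2 preserves validity, uses scopes of size at most $k$, and returns at most $d$ variables of $S$. If $x$ is ready, it returns $Pa(x)$.*

*Proof:* We claim that whenever $s$ is examined in Line 3,

$$w=r(x|S)+\sum_{p\preceq s}c_p\,p, \tag{1}$$

where $\preceq$ is the order of $S$. This holds at the first examination, because $c_p=0$ outside $C_x$. Given (1), the coefficient of $\varepsilon_s$ in $w$ is $c_s$, since earlier variables do not contain $\varepsilon_s$. By Lemma 1, the test accepts exactly when $c_s=0$. Otherwise Line 4 subtracts exactly $c_ss$. So (1) holds at the next examination.

It follows that only variables outside $\partial(x)$ are deleted from $C_x$. Also, $Z$ ends up as the last $\min\{f,|\partial(x)|\}$ elements of $\partial(x)$.

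A test in Line 3 is computed from $x$ and from at most $f$ variables together with their parents. Its scope has size at most $1+f(d+1)\le k$. A test in Line 6 involves at most $d+2$ variables. The output has size at most $f+e=d$.

Now let $x$ be ready and put $Y_0=Pa(x)\setminus Z$, so that $|Y_0|\le e$. Once $Y^*=Y_0$, the residual in Line 6 is $\varepsilon_x$, and $Y^*$ never changes again. This settles the case $Y_0=\emptyset$.

Otherwise, consider the moment when $Y=Y_0$. The current $Y^*$ differs from $Y_0$ and is no larger, so it omits an element of $Y_0$. The variables are linearly independent, so $\mu=x-\varepsilon_x$ is not in the span of $Z\cup Y^*$. Therefore

$$\mathrm{Cov}\big(r(x|Z\cup Y^*),\mu\big)=\mathrm{Var}\big(r(\mu|Z\cup Y^*)\big)>0 .$$

The residual is thus correlated with some parent of $x$. This parent is not in $Z$, so it is in $Y_0$, and Line 6 sets $Y^*=Y_0$. ∎

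**Example 1.** Let $u,v$ be roots, $s=u+v+\varepsilon_s$ and $x=u+s+\varepsilon_x$, with unit noise variances. Suppose that the parent $s$ of $x$ has been found. Conditioning on it gives $r(x|s)=x-\frac43s$, which depends on the non-parent $v$ because $s$ is a collider. Peeling gives $x-s=u+\varepsilon_x$, which is independent of $v$. The price is that the parents of $s$ enter the scope.

### Deciding Causal Directions

Alg. 2 may return a wrong set when $x$ is not ready. The next theorem shows that such an $x$ is exposed by one variable $y$ that does not depend on the returned set. For this reason a passed direction test never has to be repeated.

**Theorem 2** *Let $S$ be an initial segment of a causal order, and let $x\notin S$.*

1. *If $x$ is ready and $w=r(x|Pa(x))$, then $r(y|w)\perp w$ for all $y\neq x$.*
2. *If $x$ is not ready, there is $y\notin S\cup\{x\}$ such that $r(y|w)\not\perp w$ for every $w=r(x|Z)$ with $Z\subseteq S$.*

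*Proof:* In the first case $w=\varepsilon_x$, and regression on $w$ removes $x$ from the support of $y$.

In the second case, let $y$ be the last parent of $x$ in a causal order extending $S$. Then $y\notin S$. No other parent of $x$ descends from $y$, so $a_{xy}=b_{xy}\ne0$. The variables of $S$ contain neither $\varepsilon_x$ nor $\varepsilon_y$. Hence $w$ has coefficients $1$ and $b_{xy}$ on these two noise terms. For any $\beta$, the corresponding coefficients of $y-\beta w$ are $-\beta$ and $1-\beta b_{xy}$. They cannot both vanish, so Lemma 1 gives dependence. ∎

## Theoretical Analysis

### Correctness and Completeness

**Theorem 3** *For every $k\ge d+2$, CAPE is $k$-local and returns $G$, including all edge directions.*

*Proof:* The initial state is valid. Consider a round that starts in a valid state. All its tests have scope size at most $k$, by Theorem 1 and because a direction test involves at most $d+2$ variables. Some unsolved variable is ready. If the round reaches it, it is appended, by Theorem 1 and Theorem 2(1). So the round appends some variable $x$.

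Every $y\notin S\cup\{x\}$ has been deleted from $W_x$, in this round or an earlier one. Each deletion came from an accepted test with $w=r(x|Z)$, where $Z$ is a subset of the present $S$. By Theorem 2(2), $x$ is ready. By Theorem 1, its recorded parents are correct.

Finally, $S\cup\{x\}$ spans the same space as $S\cup\{\varepsilon_x\}$. For each remaining $y$ we therefore have

$$r(y|S\cup\{x\})=r(y|S)-a_{yx}\Big(x-\sum_{p\in Pa(x)}b_{xp}\,p\Big).$$

So $\partial(y)$ can gain only elements of $Pa(x)\cup\{x\}$, and Line 9 adds these to $C_y$. The new state is valid, and induction finishes the proof. ∎

### Complexity

**Theorem 4** *CAPE performs at most $(d+2)n^2+\frac e2\,n^{e+2}$ tests. If $k\ge d^2+d+1$, it performs at most $(d+2)n^2$ tests.*

*Proof:* Alg. 2 makes no test when $S$ is empty, and it is called at most $\binom n2$ times with $S$ nonempty. We count the tests by type.

- Line 3 of Alg. 2 rejects at most $f\le d$ times per call.
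- Each acceptance in that line deletes an element from some $C_x$. At most $(d+1)\binom n2$ elements are ever inserted into these sets.
- A direction test accepts at most once for each ordered pair $(x,y)$, which gives at most $2\binom n2$ acceptances.
- A direction test rejects at most once per round for each variable that stays unsolved, which gives at most $\binom n2$ rejections.

These add up to at most $(2d+4)\binom n2\le(d+2)n^2$. Line 6 of Alg. 2 adds at most $\sum_{i=1}^e i\binom{n-1}{i}\le en^e$ tests per call. ∎

### Two Basic Lower Bounds

Let $T(n,d,k)$ be the least worst-case number of tests of a deterministic $k$-local method that is correct on all our models with $n$ variables and in-degree at most $d$. All noise terms in the constructions below are uniformly distributed.

We will use the following observation. Consider a family of models in which the noise coefficients of every tested form are rational functions of the parameters. Each such function vanishes either identically or on a null set. By Lemma 1, each test then has a *generic answer*, which it gives for almost all parameters. The decision tree of a method contains countably many tests. So for almost all parameters, all of them give their generic answers.

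**Theorem 5** *Let $n>d\geq1$. For $k\geq 2$ we have $T(n,d,k)\ge\binom n2/\binom k2$. If $k\le d$, no correct $k$-local method exists.*

*Proof:* Run the method on the empty graph with unit variances. Suppose that no scope contains both $x$ and $y$. Replace $y$ by $(x+\varepsilon_y)/\sqrt2$. Within every scope used, the variables are still independent with unit variances, so no answer changes. Hence a correct method must cover all $\binom n2$ pairs by its scopes.

For the second claim, take variables $v_1,\dots,v_{d-1},x,y$ with a generic covariance matrix $\Sigma$, and let all other variables be isolated. The matrix $\Sigma$ is realized by the complete DAG in the order $v_1,\dots,v_{d-1},x,y$. It is also realized by the complete DAG with $x$ and $y$ exchanged.

Consider a tested form with coefficients $\pi_v$, where $\pi_v=0$ outside its scope. Its support outside $\{x,y\}$ is the same in both models. If $\pi_x\equiv\pi_y\equiv0$ as functions of $\Sigma$, its support avoids $\{x,y\}$ in both.

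Otherwise, its coefficient on $\varepsilon_x$ in the first model is $\pi_x+\pi_yb_{yx}$, and we claim that this is not identically zero. This is clear if one of $\pi_x,\pi_y$ vanishes identically. If neither does, the scope contains $x$ and $y$, so it omits some $v_i$. Then $\pi_x/\pi_y$ does not depend on $\mathrm{Cov}(y,v_i)$. The regression coefficient $b_{yx}$ does depend on it: its derivative is the $(x,v_i)$ entry of the inverse covariance matrix of $v_1,\dots,v_{d-1},x$. This proves the claim. By symmetry, such a form has $y$ in its generic support in the second model.

Thus two generic supports meet in one model exactly when they meet in the other. The two DAGs give the same generic answers to all tests. ∎

### The Cost of Small Scopes

The next theorem counts distinct scopes. It therefore also bounds the number of subproblems in any decomposition method, however many linear tests are run inside each subproblem.

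**Theorem 6** *Fix $d\ge4$ and $k$. Put $q=\lfloor k/(d-3)\rfloor+1$ and $g=d-q$, and suppose that $g\ge1$. Every correct $k$-local method uses $\Omega(n^g)$ distinct scopes in the worst case. The same holds for randomized methods with success probability at least $2/3$.*

We will build a sink with $q$ known parents, called masks, and $g$ unknown parents. A scope of size $k$ will be too small to peel off all the masks.

**The construction.** Put $t=k+d$ and $D=4t+q$. Let $R$ be a set of $(d-2)N$ root variables.

**Lemma 2** *For large $N$ there are $D$ partitions of $R$ into blocks of size $d-2$ such that any $q$ of the $DN$ blocks cover more than $k$ roots.*

*Proof:* Choose the partitions independently and uniformly. Consider $q$ distinct pairs, each consisting of a partition index and a $(d-2)$-subset of $R$. The probability that every subset is a block of its partition is $O(N^{-q(d-3)})$. There are $O(N^k)$ such choices whose subsets cover at most $k$ roots. Since $k<q(d-3)$, the probability of any violation tends to zero. ∎

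For each block, create a *chain node* that has the roots of the block as parents. Arrange the chain nodes in disjoint directed paths of three kinds.

1. There are $2t$ paths with $N$ nodes, each using the blocks of one partition. Their last nodes are the *collectors*.
2. There are $N$ paths with $2t$ nodes, which together use $2t$ further partitions. The $i$-th node of each path also has the $i$-th collector as a parent. Their last nodes form the set $H$ of *suspects*.
3. There are $q$ paths with $N$ nodes, which use the remaining partitions. The $i$-th node of each path also has the $i$-th suspect as a parent. Their last nodes form the set $Q$ of *masks*.

Take $N=\lfloor (n-1)/(d-2+D)\rfloor$, and add isolated nodes to obtain a *base graph* on $n-1$ nodes. For $P\subseteq H$ with $|P|=g$, let $G_P$ be the base graph plus a sink $x$ with parents $Q\cup P$. Every $G_P$ has in-degree at most $d$. As an auxiliary graph, let $G^*$ give $x$ the parents $R\cup Q\cup H$.

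All base noise terms have variance 1, and $\varepsilon_x$ has a free variance $\omega$. Let $\theta$ denote the base weights, and let $A=(a_{vj})$ be the path matrix of the base graph. We identify a base variable with its row of $A$, so that covariance is the standard inner product. We write $A[I,J]$ for the submatrix with rows $I$ and columns $J$.

Call $\theta$ *regular* if every minor of $A$ that is not identically zero is nonzero at $\theta$. Regular points are dense. At a regular point, every submatrix of $A$ has the largest rank that it attains for any real weights.

**Lemma 3** *Let $\theta$ be regular. Let $L$ be a set of at most $k-1$ base variables, let $j$ be a base variable, and let $U$ be the span of $L$ and $\varepsilon_j$. Then every suspect lies in $\mathrm{span}(R\cup Q)+U^\perp$.*

*Proof:* By taking orthogonal complements, it suffices to show that any $u\in U$ orthogonal to $R\cup Q$ is orthogonal to $H$.

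We first show that the support of $u$ contains at most $q$ chain nodes. Put $L'=L\cup(\{j\}\cap R)$ and $M=A[L',R]$. Let $J_0$ be the set of chain nodes $v$ for which $A[L',v]$ is outside the column space of $M$.

Take $v\in J_0$ and a root parent $s$ of $v$. Adding 1 to the weight of $s\to v$ turns $M$ into $M+A[L',v]\,\mathbf 1_s^\top$, where $\mathbf 1_s$ is a unit vector. If $\mathbf 1_s^\top$ were outside the row space of $M$, this update would raise the rank, contrary to regularity. So the row space of $M$ contains $\mathbf 1_s^\top$ for every root parent $s$ of a node in $J_0$. Since $M$ has at most $k$ rows, there are at most $k$ such roots. Lemma 2 gives $|J_0|\le q-1$.

Write $u=\sum_{y\in L'}\lambda_yy+c\,\varepsilon_j$, with $c=0$ if $j\in R$. Orthogonality to $R$ means that $\lambda^\top M=0$. Hence $\lambda^\top A[L',v]=0$ for every chain node $v\notin J_0$. The chain nodes in the support of $u$ thus lie in $J_0\cup\{j\}$, and there are at most $q$ of them.

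Let $J_2$ consist of those that lie on mask paths, and let $J_1$ consist of the others. Let $Q'$ be the set of masks whose paths avoid $J_2$. Then $|Q'|\ge q-|J_2|\ge|J_1|$. If $u_1$ is the vector of noise coefficients of $u$ on $J_1$, then

$$\mathrm{Cov}(H,u)=A[H,J_1]\,u_1,\qquad 0=\mathrm{Cov}(Q',u)=A[Q',J_1]\,u_1 .$$

Every directed path from $J_1$ to a mask contains exactly one suspect, so

$$A[Q',J_1]=A[Q',H]\,A[H,J_1].$$

We can give $A[Q',H]$ arbitrary entries by changing only the weights of edges into nodes of the mask paths. This leaves $A[H,J_1]$ unchanged. Since $|Q'|\ge|J_1|$, some such choice gives the product the same rank as $A[H,J_1]$. By regularity, the two ranks are equal at $\theta$. The two matrices then have the same kernel, and $\mathrm{Cov}(H,u)=0$. ∎

**Lemma 4** *For every set $L$ of at most $k-1$ base variables, there is a set $B(L)$ of fewer than $t$ suspects with the following property. For regular $\theta$, $h\in H\setminus B(L)$ and $\delta\in\mathrm{span}(R)$, there are base weights $\theta'$ that turn $h$ into $h+\delta$ and leave every variable of $L\cup Q$ unchanged.*

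*Proof:* Let $F$ be the set of collectors whose paths avoid $L$. Then $|F|>t$. Define

$$B(L)=\{h\in H:\ A[h,F]\text{ lies in the row space of }A[L\cup Q,F]\}.$$

This set is determined by ranks of submatrices, so it is the same for all regular $\theta$. The entries of $A[H,F]$ can be prescribed freely through the edges into the suspect paths. By regularity, any $t$ of its rows are linearly independent. Since $|L\cup Q|<t$, we obtain $|B(L)|<t$.

For $h\notin B(L)$, choose $\lambda\in\mathbb R^F$ with $A[L\cup Q,F]\lambda=0$ and $A[h,F]\lambda=1$. Let $c\in F$. Every root is a parent of some node $v$ on the path of $c$, and $a_{cv}\ne0$ by regularity. We can therefore add $\lambda_c\delta$ to $c$ by changing the weights from $R$ into its path. Do this for all $c\in F$.

Only the last node of a collector path has children outside that path. So any variable $y$ outside the changed paths gains exactly $(A[y,F]\lambda)\,\delta$. This is $0$ for $y\in L\cup Q$ and $\delta$ for $y=h$. ∎

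**Lemma 5** *A linear test with scope $K$, $|K|\le k$, has the same generic answer on $G_P$ as on $G^*$, unless $x\in K$ and $P\subseteq B(K\setminus\{x\})$.*

*Proof:* If $x\notin K$, the test involves only the base graph. So let $x\in K$, put $L=K\setminus\{x\}$, and take $h\in P\setminus B(L)$.

Fix one of the two tested forms and a node $j$. In $G^*$, the coefficient of $\varepsilon_j$ in this form is

$$\phi=\sum_{v\in K}\pi_v(\Sigma_K)\,a_{vj},$$

which is a polynomial in the edge weights and $\omega$. The corresponding polynomial $\phi_P$ for $G_P$ is obtained by setting some weights to zero. It suffices to show that $\phi_P\equiv0$ implies $\phi\equiv0$, since the generic supports then agree.

Take any parameters of $G^*$ with regular $\theta$. Write $x=\mu+\varepsilon_x$, where $\mu\in\mathrm{span}(R\cup Q\cup H)$. Apply Lemma 3 to $L$ and $j$, using any base variable in place of $j$ if $j=x$. It gives

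$$\mu-h=\sum_{y\in Q}\alpha_y\,y+\delta+z,\qquad \delta\in\mathrm{span}(R),\quad z\in U^\perp .$$

Now choose parameters for $G_P$. Use the base weights $\theta'$ that Lemma 4 gives for $h$ and $\delta$. Give $x$ the weight $\alpha_y$ on each mask $y$, weight 1 on $h$, and weight 0 on the rest of $P$.

The variables of $L$ are unchanged, and $x$ becomes $\mu-z+\varepsilon_x$. Since $z\in U^\perp$, the covariances of $x$ with $L$ and the coefficient $a_{xj}$ are unchanged. Choose the real number $\omega'$ with $\|\mu-z\|^2+\omega'=\|\mu\|^2+\omega$. Then all entries of $\Sigma_K$, and all $a_{vj}$ with $v\in K$, take the same values at the two parameter points.

So $\phi$ at the first point equals $\phi_P$ at the second, which is zero. Zero weights or a nonpositive $\omega'$ do no harm here, because $\phi_P\equiv0$ is a polynomial identity. Thus $\phi$ vanishes whenever $\theta$ is regular, and hence $\phi\equiv0$. ∎

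*Proof of Theorem 6:* Consider a deterministic method that uses at most $m$ distinct scopes on the graphs $G_P$. Give it the generic answers of $G^*$, and stop it if it is about to use an $(m+1)$-st scope. At most $m\binom tg$ sets $P$ lie in $B(K\setminus\{x\})$ for some scope $K\ni x$ of this run.

For every other $P$, Lemma 5 shows that the run on $G_P$ with generic parameters is this same run. Its output is correct for at most one such $P$. Now draw $P$ uniformly, and draw the parameters of $G_P$ from a density. The method succeeds with probability at most

$$\Big(m\binom tg+1\Big)\Big/\binom Ng .$$

Averaging over the random choices of a randomized method gives the same bound. Since $N=\Theta(n)$ and $t,g$ are fixed, a success probability of at least $2/3$ requires $m=\Omega(n^g)$. ∎

**Corollary 1** *Fix $d\ge1$ and $k\ge d+2$, and put $\tau=\max\{d-k/d,0\}$. Then*

$$T(n,d,k)=\Omega(n^{\tau-4})\quad\text{and}\quad T(n,d,k)=O(n^{\tau+4}).$$

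*If $k\ge d^2+d+1$, then $T(n,d,k)=\Theta(n^2)$.*

*Proof:* The last statement follows from Theorems 3, 4 and 5, so assume that $k\le d(d+1)$. Then $f\ge k/(d+1)-1\ge k/d-2$. Hence $e+2\le\tau+4$, and Theorem 4 gives the upper bound.

The lower bound is trivial if $\tau\le4$. Otherwise $d>4$ and $k<d(d-4)$, so $k/(d-3)<k/d+3$. Hence $g>\tau-4>0$, and Theorem 6 applies. ∎

In particular, the exponent of $n$ stays bounded as $d$ grows if and only if $k\ge d^2-O(d)$.

## Performance Evaluation

We compare worst-case guarantees and report no experiments.

| Method | Bound on tests | Largest scope | Output |
|---|---|---|---|
| CAPA | $O(mk_{max}^22^{k_{max}-2}+n^{\sigma+2})$ | up to $n$ | some edges may stay undirected |
| MARVEL | $O(n^2+nd^22^d)$ | up to $n$ | equivalence class |
| DirectLiNGAM | $O(n^3)$ | up to $n$ | DAG |
| Wang and Drton (2020); Oh, Han, and Park (2026) | $n^{d+O(1)}$ | $d+2$ | DAG |
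| **CAPE** | $(d+2)n^2$ | $d^2+d+1$ | DAG |

The run of CAPE with correct answers is a fixed list of tests. Suppose that $k\ge d^2+d+1$ and that a sample version of each of these tests errs with probability at most $\eta$. By the union bound, CAPE then fails with probability at most $(d+2)n^2\eta$. The sample size needed for a given $\eta$ depends on the strength of the dependences, and we do not bound it here.

## Conclusion

Subtracting known parents, with their noise terms as instruments, recovers a linear non-Gaussian DAG exactly from $O(dn^2)$ tests on $d^2+d+1$ variables each. Below this size, each reduction of the scope by $d$ variables raises the optimal exponent of $n$ by one, up to a bounded total error.

The lower bounds concern methods that act on the answers of linear tests. They do not cover methods that compare or combine numerical estimates across scopes. The exact exponent for intermediate $k$, and the case $k=d+1$, are not settled here.
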